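# SOURCE COMPLEXITY IN OFFLINE IMITATION LEARNING: THE VALUE OF ONE MORE SOURCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much an auditor learns from additional behavior sources when only their state–action occupancies are recorded. A Kullback–Leibler (KL) regularized imitation target can remain unidentified until the sources span every feasible flow direction. We ask how its *ambiguity*, the $L_1$ diameter of the set of compatible targets, falls along the way. We answer this up to constant factors for navigation on regular directed graphs with $S$ states and $E$ state–action pairs, when the slip probability $\kappa$ and the score strength are below fixed constants. With random sources, the ambiguity follows a staircase. It stays at its maximal order until order $\log S$ sources are supplied, and then drops to order $\kappa$. Afterwards it barely moves: with $k$ directions missing it has order $\kappa/\sqrt{\log(2E/k)}$, down to $k=1$. On symmetric graphs, the first drop has a sharp threshold given by the graph spectrum. Optimally designed sources achieve order $\kappa k/E$, and even a designer who knows the dynamics and the score can do no better. All results concern exact occupancies.

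## 1 INTRODUCTION

A table of visitation frequencies records where a policy went and what it did, but not what happened next. Many transition kernels reproduce the same tables, and they may disagree about the best behavior for a given score. Anonymous (2027) characterizes when they agree. If some compatible kernel is strictly positive and the sources miss even one flow direction, a KL-regularized target is identified only when its unconstrained reweighting is an affine combination of the sources. That work shows that conditioning a score on the state can violate this criterion, and it names additional sources as a remedy. How much does each additional source buy?

Consider a robot on a large grid whose moves occasionally fail. Its feasible occupancies form a polytope of dimension $D=E-S$. The criterion gives the same verdict with two sources as with $D$ of them. The accompanying distance bound also fails to separate these cases, because it never falls below the distance between the target and its reweighting. Counting dimensions suggests a steady decline, perhaps like $\sqrt{k/D}$ when $k$ directions are missing.

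We show that the decline is far from steady. Transition probabilities are nonnegative, so a logarithmic number of sources forces every compatible kernel to make the robot's intended moves. The slip probability is not constrained in this way. It can be redirected along any unobserved direction, and a single random direction is spread over almost the whole state–action space. Our contributions are:

- **The ambiguity profile.** We prove matching upper and lower bounds for random sources, from none to a spanning set, outside a constant-factor window at $\log S$.
- **A sharp threshold.** On symmetric graphs we find the exact leading constant of the first drop.
- **The value of design.** We reduce the remaining ambiguity to one geometric quantity and determine its optimal order over all choices of sources.

## 2 RELATED WORK

The model, the distance bound, and the use of source-preserving rank-one perturbations are due to Anonymous (2027). Estimating transitions from aggregate frequencies is a classical problem (Lee et al., 1970; Mascherpa et al., 2025), and Batra (2026) studies which kernels share their optimal actions. We measure the spread of one target over all compatible kernels. Our localization step adapts the dual certificates of nonnegative compressed sensing (Donoho & Tanner, 2005; Bruckstein et al., 2008). Here the measurement vectors must themselves satisfy the unknown flow equations, so guarantees for unrestricted Gaussian measurements do not apply directly. In Gaussian database alignment, most records can be matched once mutual information exceeds the logarithm of the database size (Dai et al., 2019; 2023). Our threshold has this form, and its upper bound uses a similar correlation test. The converse needs a different argument, since a competing kernel must reproduce every source exactly. We build one by soft covering, an idea going back to Wyner (1975), followed by an exact correction. The square-root logarithm is the scale of Gluskin's (1989) estimates for cubes and random polytopes, and Lemma B.2 adapts those estimates.

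## 3 PRELIMINARIES

**Environment.** There are $S$ states, $A\ge3$ actions, and $E=SA$ pairs $e=(s,a)$. The discount is $\gamma\in(0,1)$ and the initial law is uniform. Each pair has an intended next state $n(e)$. We assume that each set $I_s=\{e:n(e)=s\}$ has $A$ elements, and that each state has at least two distinct intended successors. The true kernel is

$$P(s\mid e)=(1-\kappa)\mathbf 1\{s=n(e)\}+\kappa/S .$$

This includes navigation on any simple $A$-regular graph. The auditor knows $\gamma$ and the initial law, but is told nothing about the form of $P$.

**Densities and operators.** We represent an occupancy $\rho$ by its density $E\rho$. The norms $\|\cdot\|_q$, inner product $\langle\cdot,\cdot\rangle$, and adjoints refer to uniform probability measures. Thus $\|\cdot\|_1$ gives the usual $L_1$ distance between occupancies. We write $|x|$ and $x\cdot y$ for the unnormalized Euclidean norm and product. Define

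$$(Bv)(s)=\frac1A\sum_a v(s,a),\qquad (Q_0v)(s)=\frac1A\sum_{e\in I_s}v(e).$$

We identify any kernel $P'$ with the matrix $Q'(s,e)=P'(s\mid e)/A$, and call it *balanced* if $Q'\mathbf 1=\mathbf 1$. The true kernel $Q$ is balanced. For a balanced kernel, the Bellman-flow equations for a density $q$ read

$$L'(q-\mathbf 1)=0,\qquad L'=B-\gamma Q'.$$

The null space $T'$ of $L'$ has dimension $D=E-S$ and consists of mean-zero vectors. Let $\Pi'$ be the orthogonal projection onto it. Unmarked symbols $L,T,\Pi$ refer to the true kernel. With $g=\gamma(1-\kappa)$, we have $T=\ker(B-gQ_0)$.

**Conventions.** For an operator, $\|\Delta\|_\diamond$ is the larger of its $L_1\to L_1$ and $L_\infty\to L_\infty$ norms. This norm is submultiplicative and invariant under adjoints. It equals one for $B$ and for every balanced kernel. Positive constants $c,C$, and those hidden in $\asymp$, may depend on $A,\gamma$ and the parameters $\alpha,\epsilon$ below. They never depend on $S$, $\kappa$, the graph, or the score. *With high probability* means with probability tending to one as $S\to\infty$, uniformly over environments.

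## 4 FROM ADDITIONAL SOURCES TO TARGET AMBIGUITY

The reference occupancy is that of the uniform policy, which has density $\mathbf 1$. A score $f$ and strength $\eta>0$ define the tilt $w=\exp(\eta f)/\langle\exp(\eta f),\mathbf 1\rangle$. The *target* under $Q'$ is the feasible density $p'$ minimizing $\mathrm{KL}(p'\|w)$. Equivalently, it maximizes the expected score minus $\eta^{-1}$ times the divergence from the reference.

Put $\ell=\|\log w\|_\infty$. We call the score *$\alpha$-active* if the true target satisfies

$$\|w-p\|_1\ge\alpha\ell>0 .$$

This says that the flow constraints alter a fixed fraction of the requested reweighting. Corollary 5.5 gives a simple sufficient condition for the conditional score.

**Sources and ambiguity.** The auditor observes the reference and $m$ further occupancies $\mathbf 1+\varepsilon_it_i$. Here $t_i\in T$, and $\varepsilon_i>0$ is any scale that keeps the density positive. A kernel is *compatible* with these sources exactly when it is balanced and $Q't_i=Qt_i$ for all $i$. Define

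$$\mathrm{Amb}=\sup\{\|p'-p''\|_1: Q',Q''\text{ compatible}\}.$$

This quantity depends only on the span of the $t_i$, and adding sources cannot increase it. No estimate is within less than $\mathrm{Amb}/2$ of every compatible target. Conversely, an auditor achieves error at most $\mathrm{Amb}$ by finding any compatible kernel with a linear program and computing its target.

**Random sources.** We take $t_i=\Pi\xi_i$ for independent standard Gaussian vectors $\xi_i\in\mathbb R^E$. Drawing occupancies uniformly from a small feasible ball around the reference gives the same distribution of spans.

**The existing certificate.** The *affine core* is the set of nonnegative affine combinations of the sources. For any core point $v$, every compatible target satisfies

$$\|p'-v\|_1\le\sqrt{2\,\mathrm{KL}(v\|w)} \tag{1}$$

(Anonymous, 2027, Equation 7). For $\ell\le1$ we have $\mathrm{KL}(\mathbf 1\|w)=\langle w-\mathbf 1-\log w,\mathbf 1\rangle\le\ell^2$, so $\mathrm{Amb}\le2\sqrt2\,\ell$. On the other hand, $\mathrm{KL}(v\|w)\ge\mathrm{KL}(p\|w)$. By Pinsker's inequality, the radius in (1) is at least $\alpha\ell$ for an active score, however many sources are supplied.

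## 5 THEORETICAL ANALYSIS

We ask how fast the ambiguity falls, where its first drop occurs, and what better sources would achieve. There are constants $\kappa_0,\ell_0>0$, depending only on $A$ and $\gamma$, for which the following results hold. **Throughout, $0\le\kappa\le\kappa_0$, and scores are $\alpha$-active with $\ell\le\ell_0$.**

### 5.1 How Fast Does the Ambiguity Fall?

**Theorem 5.1 (Ambiguity staircase).** *For random sources, with high probability, simultaneously for all $m$ and all such scores,*

$$\mathrm{Amb}\asymp\begin{cases}\ell, & 0\le m\le c\log S,\\[4pt] \dfrac{\ell\,\kappa}{\sqrt{\log\big(2E/(D-m)\big)}}, & C\log S\le m<D,\\[10pt] 0,& m\ge D.\end{cases}$$

Passing from $C\log S$ sources to 99% of a spanning set gains only a constant factor. One source short of spanning, the ambiguity still has order $\ell\kappa/\sqrt{\log E}$, and the last source removes all of it. When $\kappa=0$, logarithmically many sources identify the target.

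The theorem also measures the slack in (1). That certificate has the right order in the first regime. In the second, it is too large by a factor of order $\kappa^{-1}\sqrt{\log(2E/(D-m))}$.

### 5.2 Where Does the First Drop Occur?

Call the environment *symmetric* if its actions are the moves of a simple undirected graph whose automorphisms act transitively on directed edges. Square toroidal grids are examples. Let $\lambda_1,\dots,\lambda_S$ be the eigenvalues of simple random walk on the graph, and set

$$r^2=\frac1{(A-1)S}\sum_{j=1}^S\frac{1-\lambda_j^2}{1+g^2-2g\lambda_j},\qquad m_*=\frac{2\log S}{-\log(1-r^2)}. \tag{2}$$

**Theorem 5.2 (Sharp source threshold).** *Fix $0<\epsilon<1$. For random sources in a symmetric environment, with high probability, simultaneously for all scores,*

$$\begin{aligned}\mathrm{Amb}&\ge c\,\ell&&\text{if }m\le(1-\epsilon)m_*,\\ \mathrm{Amb}&\le C\,\ell\sqrt{\kappa+S^{-c}}&&\text{if }m\ge(1+\epsilon)m_*.\end{aligned}$$

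If $\kappa=0$, or if $\kappa\to0$ at any rate, the relative ambiguity therefore passes from order one to $o(1)$ at $m_*$. The number $r$ is the correlation, across sources, between the frequency of a pair and the inflow to its intended successor. Below the threshold, one compatible kernel connects almost every pair to almost every state. This happens even when the true dynamics are deterministic.

### 5.3 What Would Better Sources Achieve?

Let $W$ be the orthogonal complement of the source directions in $T$. Its *flatness* is

$$\omega(W)=\max\{\|u\|_1:u\in W,\ \|u\|_\infty\le1\}.$$

We say that the sources *localize* the dynamics if every compatible kernel satisfies $\|Q'-Q_0\|_\diamond\le C_1\kappa$. Here $C_1=C_1(A,\gamma)$ is fixed in Lemma B.1, which shows that $C\log S$ random sources suffice.

**Theorem 5.3 (Ambiguity and flatness).** *Any sources satisfy $\mathrm{Amb}\ge c\,\ell\kappa\,\omega(W)$. Localizing sources also satisfy $\mathrm{Amb}\le C\ell\kappa\,\omega(W)$.*

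A good design therefore confines the unobserved directions to a small part of the environment.

**Corollary 5.4 (Optimal design).** *Any $m\le D$ sources leave $\mathrm{Amb}\ge c\,\ell\kappa(D-m)/E$, even if they are chosen with knowledge of the kernel and the score. For large $S$ and $C\log S\le m\le D-\log S$, one choice of sources attains this order for all scores.*

The next result quantifies the loss of identification caused by state conditioning. Recall the joint score $\log(\rho^+/\rho^-)$ and the conditional score $\log(\pi^+/\pi^-)$, where $\rho^\pm=d^\pm\pi^\pm$.

**Corollary 5.5 (The source cost of conditioning).** *Let $\rho^-$ be the reference and let $\eta=1$. Fix a policy $\pi^+$ with $\ell=\|\log(A\pi^+)\|_\infty\in(0,\ell_0]$ and $\sum_s|d^+(s)-d^-(s)|\ge\alpha\ell$. The two sources $\rho^\pm$ identify the joint target. After $m$ further random sources, with $C\log S\le m<D-1$, the conditional target has, with high probability,*

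$$\mathrm{Amb}\asymp\frac{\ell\kappa}{\sqrt{\log\big(2E/(D-1-m)\big)}}.$$

## 6 A WORKED EXAMPLE

On the $N\times N$ torus, $A=4$ and the eigenvalues are $\frac12(\cos\frac{2\pi i}N+\cos\frac{2\pi j}N)$. In the large-grid limit, (2) gives $r^2\to1/4$ as $g\to0$ and $r^2\to1/6$ as $g\to1$. The corresponding thresholds are about $6.95\log S$ and $10.97\log S$. The leading constant thus stays bounded as the horizon grows. For $\kappa>0$, exact identification needs $3S$ sources besides the reference.

For a preferred policy, let $4$ divide $N$ and fix a small $\beta>0$. Start from the uniform policy. In columns congruent to $1$ modulo $4$, move probability $\beta/4$ from "right" to "left". Do the reverse in columns congruent to $3$. Then $\ell\le2\beta$ and $\|L(w-\mathbf 1)\|_1=g\beta/4$. Equation (9) gives $\sum_s|d^+(s)-d^-(s)|\ge g\beta/8$, so Corollary 5.5 applies.

## 7 CONCLUSION

In nearly deterministic navigation, a logarithmic number of random sources reveals the intended moves. The remaining ambiguity is proportional to the slip probability and is very slow to remove without design. Our analysis assumes exact occupancies, a uniform reference, and small constant values of $\ell$ and $\kappa$. It does not cover strong tilts or sampling error, and on nonsymmetric graphs it locates the first drop only up to a constant factor.

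## APPENDIX

**Appendix roadmap.** Section A converts changes in the kernel into changes in the target. Section B treats the second regime, Section C treats the first drop, and Section D assembles the remaining results.

We use standard net bounds, Bernstein's inequality, and Gaussian singular-value bounds (Vershynin, 2018). We also use Gaussian concentration: a $K$-Lipschitz function of a standard Gaussian vector has variance at most $K^2$, and deviates from its mean by more than $t$ with probability at most $2\exp(-t^2/2K^2)$.

## A TARGETS UNDER PERTURBED DYNAMICS

**Proof strategy.** Near deterministic dynamics, the flow projection is bounded in both $L_1$ and $L_\infty$. This gives a two-sided perturbation estimate with no dependence on $S$.

Put $M=BQ_0^*$ and $L_0=B-\gamma Q_0$. Since $BB^*=Q_0Q_0^*=I$,

$$L_0L_0^*=(1+\gamma^2)I-\gamma(M+M^*).$$

A Neumann series gives $\|(L_0L_0^*)^{-1}\|_\diamond\le(1-\gamma)^{-2}$. Call a balanced kernel $Q_1$ *near* if $\|Q_1-Q_0\|_\diamond\le(1-\gamma)^2/8$. Then $\|L_1L_1^*-L_0L_0^*\|_\diamond\le(1-\gamma)^2/2$, so $\|(L_1L_1^*)^{-1}\|_\diamond\le2(1-\gamma)^{-2}$. From $\Pi_1=I-L_1^*(L_1L_1^*)^{-1}L_1$ we obtain, for near kernels,

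$$\|\Pi_1\|_\diamond\le C,\qquad\|\Pi_1-\Pi_2\|_\diamond\le C\|Q_1-Q_2\|_\diamond,\qquad\|(I-\Pi_1)v\|_1\asymp\|L_1v\|_1. \tag{3}$$

The true kernel is near for small $\kappa_0$, because $\|Q-Q_0\|_\diamond\le2\kappa$.

**Lemma A.1.** *Let $Q_1$ and $Q_2=Q_1+\Delta$ be near.*

*(a) We have $\log(p_1/w)=L_1^*V_1$ for a state function $V_1$, with $\|p_1-\mathbf 1\|_\infty+\|V_1\|_\infty\le C\ell$.*

*(b) $\|p_2-p_1\|_1\asymp\|\Pi_2\Delta^*V_1\|_1+\|\Delta(p_1-\mathbf 1)\|_1$.*

*(c) Some mean-zero $h$ with $\|h\|_\infty\le1$ satisfies $\langle h,V_1\rangle\ge c\|w-p_1\|_1$.*

*Proof.* A positive density $\mathbf 1+v$ is the target under $Q_j$ exactly when $v\in T_j$ and $\Pi_j\log((\mathbf 1+v)/w)=0$. Equivalently, $v$ is a fixed point of

$$\Phi_j(v)=\Pi_j\big(\log w+v-\log(\mathbf 1+v)\big).$$

Let $K$ bound the projections in (3). On the ball $\|v\|_\infty\le2K\ell\le1/2$, this map is $4K^2\ell$-Lipschitz in both norms, and $\|\Phi_j(0)\|_\infty\le K\ell$. For small $\ell_0$ it is a $1/2$-contraction of the ball into itself. This proves (a), with $V_1=(L_1L_1^*)^{-1}L_1\log(p_1/w)$.

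Write $v=p_1-\mathbf 1$. Contraction in $L_1$ gives $\|p_2-p_1\|_1\asymp\|v-\Phi_2(v)\|_1$. Since $L_1^*=L_2^*+\gamma\Delta^*$,

$$v-\Phi_2(v)=(I-\Pi_2)v+\gamma\Pi_2\Delta^*V_1 .$$

Both complementary projections are bounded, so the norm of this sum is comparable to the sum of the norms. Now (3) and $L_2v=-\gamma\Delta v$ give (b).

Let $b$ be a median of $V_1$. Then $\log(p_1/w)-(1-\gamma)b=L_1^*(V_1-b)$. All terms are bounded by $C\ell$, so $\|p_1-zw\|_1\le C\|V_1-b\|_1$ with $z=\exp((1-\gamma)b)$. Taking means bounds $|1-z|$ by the same quantity. Hence $\|p_1-w\|_1\le C\|V_1-b\|_1$. By duality, $\|V_1-b\|_1$ is the maximum of $\langle h,V_1\rangle$ over the functions $h$ allowed in (c). □

**Proof of Theorem 5.3.** Choose $u\in W$ attaining $\omega(W)$, and take $h$ from Lemma A.1(c) for the true kernel. Set $\Delta=\kappa h\langle u,\cdot\rangle$. Its entries have magnitude at most $\kappa/E$, while those of $Q$ are at least $\kappa/E$. Both $h$ and $u$ have mean zero, and $u\perp t_i$. Thus $Q_2=Q+\Delta$ is a near compatible kernel. By (3), $\|\Pi_2u\|_1\ge(1-C\kappa)\|u\|_1$. Lemma A.1(b) now gives

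$$\|p_2-p\|_1\ge c\kappa\langle h,V\rangle\|\Pi_2u\|_1\ge c\,\ell\kappa\,\omega(W).$$

For the upper bound, let $Q'$ be compatible and put $\Delta=Q-Q'$. Localization gives $\|\Delta\|_\diamond\le C\kappa$, and $Q'$ is near for small $\kappa_0$. Since $\Delta t_i=0$, the range of $\Pi\Delta^*$ lies in $W$. Therefore

$$\|\Delta\Pi\|_{\infty\to1}=\|\Pi\Delta^*\|_{\infty\to1}\le C\kappa\,\omega(W).$$

For $v=p'-\mathbf 1$ we have $Lv=-\gamma\Delta v$, so (3) gives

$$\|\Delta v\|_1\le\|\Delta\Pi v\|_1+C\kappa\|(I-\Pi)v\|_1\le C\ell\kappa\,\omega(W)+C\kappa\|\Delta v\|_1 .$$

Absorb the last term and apply Lemma A.1(b) with $Q_1=Q'$ and $Q_2=Q$. □

Close to the threshold we control the kernel only on average, and use the following weaker estimate.

**Lemma A.2.** *If $Q'$ is balanced and $\frac1E\sum_e(1-P'(n(e)\mid e))\le\beta$ with $\beta\ge\kappa$, then $\|p'-p\|_1\le C\ell\sqrt\beta$.*

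*Proof.* For $\Delta=Q'-Q$ we have $\|\Delta\|_\diamond\le2$ and $\|\Delta\|_{\infty\to1}\le4\beta$. Put

$$h=\gamma(I-\gamma Q'B^*)^{-1}\Delta(p-\mathbf 1),\qquad u=\gamma\Delta^*V .$$

Each has sup norm at most $C\ell$ and $L_1$ norm at most $C\ell\beta$. The density $\tilde p=p+B^*h$ is positive for small $\ell_0$ and satisfies $L'(\tilde p-\mathbf 1)=0$.

On the feasible set of $Q'$, the quantity $\mathrm{KL}(q\|w)-\mathrm{KL}(q\|p)-\langle q,u\rangle=\langle L'q,V\rangle$ is constant. Optimality of $p'$ and the chi-square bound on KL give

$$\mathrm{KL}(p'\|p)\le\mathrm{KL}(\tilde p\|p)+\langle\tilde p-p',u\rangle\le C\ell^2\beta+\langle p-p',u\rangle .$$

The variational inequality $\langle p',-2u\rangle\le\mathrm{KL}(p'\|p)+\log\langle p,\exp(-2u)\rangle$ implies

$$\langle p-p',u\rangle\le\tfrac12\mathrm{KL}(p'\|p)+C\|u\|_2^2 .$$

Hence $\mathrm{KL}(p'\|p)\le C\ell^2\beta$, and Pinsker's inequality finishes the proof. □

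## B LOCALIZATION AND FLATNESS

**Proof strategy.** A few random sources place in the affine core, for every state $s$, an occupancy that never intentionally enters $s$. Its small inflow bounds all spurious transitions into $s$. It then remains to compute the flatness of a random subspace.

**Lemma B.1.** *There are $C,C_1$ such that $m=\lceil C\log S\rceil$ random sources localize the dynamics with high probability.*

*Proof.* From any state, some infinite path of intended moves avoids $I_s$, because each state has two distinct successors. A path $e_0,e_1,\dots$ from $s_0$ satisfies $(B-gQ_0)\sum_jg^j\mathbf 1_{e_j}=\mathbf 1_{s_0}/A$. Given $e\in I_s$, take one path that starts with $e$ and then avoids $I_s$. Take another from the same state that always avoids $I_s$. Subtracting their discounted counts gives

$$z^e\in T,\qquad z^e=\mathbf 1_e\text{ on }I_s,\qquad|z^e|\le2/(1-\gamma). \tag{4}$$

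Let $\nu^s$ be the occupancy density of the policy that is uniform over the actions outside $I_s$. It vanishes on $I_s$ and is at least $1-\gamma$ elsewhere. For any two policies, $\rho-\rho'=(d-d')\pi+d'(\pi-\pi')$, and the flow equations give $\sum|d-d'|\le\gamma\sum|\rho-\rho'|$. Taking $\pi'$ uniform yields $\sum_e|\nu^s(e)-1|\le2A/(1-\gamma)$.

Thus all the vectors $z^e$ and $\nu^s-\mathbf 1$ lie in $T$ and have bounded Euclidean norm. For each such $z$, the source combination $\hat z=\frac1m\sum_i(t_i\cdot z)t_i$ has mean $z$. Fix a small $\delta>0$. For $C$ large, Bernstein's inequality and a union bound over at most $2E^2$ coordinates give $\|\hat z-z\|_\infty\le\delta$ for all of them.

The matrix $(\hat z^e(e'))_{e,e'\in I_s}$ is then close to the identity. Inverting it gives $\tilde z^e\in\operatorname{span}(t_i)$ with $\tilde z^e=\mathbf 1_e$ on $I_s$ and $\|\tilde z^e\|_\infty\le C$. Use these vectors to cancel, on $I_s$, the error in the approximation of $\nu^s$. The result $\tilde\nu^s\in\mathbf 1+\operatorname{span}(t_i)$ vanishes on $I_s$ and is at least $(1-\gamma)/2$ elsewhere.

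Every compatible kernel has $(Q'\tilde\nu^s)(s)=(Q\tilde\nu^s)(s)=\kappa$. Nonnegativity gives

$$\sum_{e\notin I_s}Q'(s,e)\le2\kappa/(1-\gamma).$$

Next, $(Q'\tilde z^e)(s)=(1-\kappa)/A$ gives $|Q'(s,e)-1/A|\le C\kappa$ for $e\in I_s$. These two estimates bound the absolute row sums of $Q'-Q_0$. The second also bounds its absolute column sums, since each column of $Q'$ sums to $1/A$. □

**Lemma B.2.** *Every $k$-dimensional $W\subset\mathbb R^E$ has $\omega(W)\ge k/E$. Suppose $k\ge1$ and $W$ is uniformly random inside a fixed subspace of dimension at least $E/2$. Then $\omega(W)\asymp1/\Lambda$ with probability $1-O(E^{-2})$, where $\Lambda=\sqrt{\log(2E/k)}$.*

*Proof.* A vertex of $W\cap[-1,1]^E$ has at least $k$ coordinates equal to $\pm1$. This proves the first claim. It also proves the second when $k\ge c_0E$, so assume $k<c_0E$ for a small constant $c_0$.

Write $W$ as the range of $\Gamma$, whose $k$ columns are independent standard Gaussians in the fixed subspace. With probability $1-\exp(-cE)$, its spectral norm is at most $3\sqrt E$. For unit $\theta$, the coordinates of $\Gamma\theta$ have variances at most $1$ with average at least $1/2$. Hence $\mathbb E\|\Gamma\theta\|_1\ge0.39$. The norm $\|\cdot\|_1$ is $E^{-1/2}$-Lipschitz, so concentration and a $1/20$-net give

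$$|\theta|/10\le\|\Gamma\theta\|_1\le3|\theta|\qquad\text{for all }\theta, \tag{5}$$

with probability $1-2\exp(-cE)$.

*Upper bound.* Let $\Psi$ be Euclidean distance to $[-\Lambda/4,\Lambda/4]^E$. At least $E/3$ coordinates have variance at least $1/4$. For unit $\theta$,

$$\mathbb E\,\Psi(\Gamma\theta)^2\ge\tfrac E3\Pr\{|\mathcal N(0,1)|\ge\Lambda/2+2\}\ge cE\exp(-\Lambda^2/2)\ge c\sqrt{Ek}.$$

Thus $\Psi(\Gamma\theta)\ge c(Ek)^{1/4}$, except with probability $2\exp(-c\sqrt{Ek})$. Take a net whose mesh is a small multiple of $(k/E)^{1/4}$. It has at most $\exp(Ck\Lambda^2)$ points, so a union bound applies when $c_0$ is small. The spectral bound then gives $\Psi(\Gamma\theta)>0$ on the whole sphere. By (5), $\omega(W)\le12/\Lambda$.

*Lower bound.* If $k\le\sqrt E$, the first column has sup norm at most $3\sqrt{\log E}\le5\Lambda$ with probability $1-O(E^{-2})$, and (5) suffices.

Otherwise, all rows of $\Gamma$ have length at most $2\sqrt k$ with that probability. Condition on $\Gamma$. Šidák's (1967) inequality states that the Gaussian measure of an intersection of centered slabs is at least the product of their measures. The set $\{\theta:\|\Gamma\theta\|_\infty\le4\Lambda\sqrt k\}$ therefore has measure at least

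$$\big(1-2\exp(-2\Lambda^2)\big)^E\ge\big(1-k/(2E)\big)^E\ge\exp(-k).$$

The ball of radius $\sqrt k/5$ has measure at most $5^{-k}\exp(k/2)<\exp(-k)$. Some $\theta$ in the set lies outside this ball, and (5) gives $\omega(W)\ge1/(200\Lambda)$. □

## C THE FIRST DROP

**Proof strategy.** The sources assign a Gaussian feature vector to each pair. A compatible kernel must express each state's inflow vector as an average of these features, while using all pairs equally. Below the threshold we construct a diffuse solution. Above it, we show that the intended transitions are nearly forced.

Define

$$x_e=(t_1(e),\dots,t_m(e)),\qquad y_s=\frac1A\sum_{e\in I_s}x_e .$$

Their coordinates have standard deviations $\sigma_e=|\Pi\mathbf 1_e|\le1$ and $\tau_s=|\Pi\mathbf 1_{I_s}|/A\le A^{-1/2}$. Pairing with (4) shows that both are at least $c$. The mean $\bar\sigma$ of the $\sigma_e$ is at least $\operatorname{tr}\Pi/E=1-1/A$. Since $A\ge3$,

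$$r:=\max_s\tau_s/\bar\sigma\in[c,\sqrt3/2].$$

Define $m_*\asymp\log S$ from this $r$ as in (2). Section C.2 checks that the two definitions of $r$ agree in symmetric environments. The vectors $\hat x_e=x_e/\sigma_e$ and $\hat y_s=y_s/\tau_s$ are standard Gaussian, though dependent.

### C.1 Below the threshold

Symmetry is not needed here. Fix $m=\lfloor(1-\epsilon)m_*\rfloor$. Choose a constant $\delta>0$ so small that, for all $s$,

$$r_s:=\frac{\tau_s}{(1-\delta)\bar\sigma}\le0.9,\qquad-\frac m2\log(1-r_s^2)+\delta m\le(1-\epsilon/2)\log S. \tag{6}$$

Put $R=\sqrt{(1+\delta)m}$, and let $N_s$ be the largest of $|\hat y_s|$ and the $|\hat x_e|$ with $e\in I_s$. Define the cutoff

$$\chi_s=\min\{1,(R-N_s)_+\}^2 .$$

Call a state $s$ *good* if $\chi_s=1$, and a pair $e$ *good* if $n(e)$ is good. Write $\bar x_e=(1,x_e)$ and $\bar y_s=(1,y_s)$.

Gaussian tails and Markov's inequality show that, with high probability, at most an $S^{-c}$ fraction of states are not good and $\max_e|x_e|\le C\sqrt m$. Also $\sum_ex_e=0$. The Wishart matrix $\frac1E\sum_ex_ex_e^\top$ equals $(1-1/A)I+o(1)$ in spectral norm with high probability. Consequently, for any weights $b_e\in[0,1]$ equal to one on good pairs,

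$$\frac1E\sum_eb_e\bar x_e=(1,0)+O(S^{-c}),\qquad\frac1E\sum_eb_e\bar x_e\bar x_e^\top\succeq I/2. \tag{7}$$

Here and below, powers of $m$ are absorbed by decreasing $c$.

**Lemma C.1.** *With high probability, there is a balanced kernel $\tilde Q$ such that $\tilde Qt_i=Q_0t_i$ for all $i$, and $\tilde Q(s,e)\ge\delta/(2E)$ for all good $s$ and $e$.*

*Proof.* Let $K_s(x,y)$ be the density of $\mathcal N(r_sy,(1-r_s^2)I)$ relative to $\mathcal N(0,I)$:

$$K_s(x,y)=(1-r_s^2)^{-m/2}\exp\Big(\frac{|x|^2}2-\frac{|x-r_sy|^2}{2(1-r_s^2)}\Big).$$

It is symmetric in $x$ and $y$. Put $\psi_s=\min\{K_s,S^{1-\epsilon/2}\}$. We claim that with high probability, uniformly over $s$ and $|x|,|y|\le R$,

$$\begin{aligned}\frac1E\sum_e\chi_{n(e)}\psi_s(\hat x_e,y)\,\bar x_e&=(1,r_s\bar\sigma y)+O(S^{-c}),\\ \frac1S\sum_{s'}\chi_{s'}\psi_{s'}(x,\hat y_{s'})&=1+O(S^{-c}).\end{aligned} \tag{8}$$

*Expectations.* Fix $s,y,e$ and change measure by $K_s(\hat x_e,y)$. Then $\hat x_e=r_sy+\sqrt{1-r_s^2}\,Z$ with $Z$ standard Gaussian. A normalized feature that had correlation $\varrho$ with $\hat x_e$ now has law $\mathcal N(\varrho r_sy,(1-\varrho^2r_s^2)I)$. Its mean squared length is at most $(1+0.81\delta)m$.

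Except with probability $\exp(-cm)$, we therefore have $\chi_{n(e)}=1$ and $|Z|^2\ge(1-\delta)m$. On that event, (6) gives $\psi_s=K_s$. By Cauchy–Schwarz, the summand has expectation $(1,r_s\sigma_ey)+O(S^{-c})$ under the original law. Averaging gives the first expectation in (8). The second follows in the same way by tilting $\hat y_{s'}$.

*Concentration.* Handle a signed coordinate $x_{e,j}$ by replacing it with $x_{e,j}+2R$, which lies in $[R,3R]$ wherever the cutoff is nonzero. Each average $F$ to be controlled then has nonnegative summands and mean at most $C\sqrt m$.

On the convex set where a cutoff is nonzero, $\log\psi_s$ is $C\sqrt m$-Lipschitz. The square root of a summand is therefore a $CmS^{1/2-\epsilon/4}$-Lipschitz function of one block $(x_e)_{e\in I_{s'}}$. The blocks are disjoint, and each occurs in at most $A$ summands. Since $\Pi$ is a Euclidean contraction, $\sqrt F$ is a $CmS^{-\epsilon/4}$-Lipschitz function of $(\xi_1,\dots,\xi_m)$.

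Thus $|\sqrt F-\sqrt{\mathbb EF}|\le S^{-\epsilon/8}$, except with probability $\exp(-S^c)$. An $S^{-2}$-net of the radius-$R$ ball has at most $\exp(C\log^2S)$ points, and $F$ is $CmS$-Lipschitz in its argument $x$ or $y$. A union bound proves (8).

*Exact correction.* On pairs $(s,e)$ with $\chi_s\chi_{n(e)}>0$, set

$$H(s,e)=(1-\delta)\psi_s(\hat x_e,\hat y_s)+\delta .$$

By (7) and (8), the following row and column equations hold up to $O(S^{-c})$:

$$\frac1E\sum_e\chi_{n(e)}H(s,e)\bar x_e=\bar y_s,\qquad\frac1S\sum_s\chi_sH(s,e)=1 .$$

First add a function of $e$, of size $O(S^{-c})$, to make the column equations exact. Let $\zeta_s=O(S^{-c})$ be the resulting right side minus left side of the row equation. Because $\bar y_s$ is the average of its block,

$$\frac1S\sum_s\chi_s\zeta_s=\frac1S\sum_s\chi_s\bar y_s-\frac1E\sum_e\chi_{n(e)}\bar x_e=0 .$$

Let $\Sigma$ be the matrix in (7) with weights $\chi_{n(e)}$. Adding $\zeta_s^\top\Sigma^{-1}\bar x_e$ to $H$ makes the rows exact and leaves the columns exact. Both corrections are uniformly $o(1)$, so $H\ge\delta/2$. Finally set

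$$\tilde Q(s,e)=(1-\chi_s)Q_0(s,e)+\chi_s\chi_{n(e)}H(s,e)/E .$$

This matrix is nonnegative, its columns sum to $1/A$, and $\sum_e\tilde Q(s,e)\bar x_e=\bar y_s$. □

**Proposition C.2.** *With high probability, $\mathrm{Amb}\ge c\ell$ for all scores and all $m\le(1-\epsilon)m_*$.*

*Proof.* By monotonicity, it suffices to treat the value of $m$ fixed above. For a small constant $\theta>0$, the kernel $Q_1=Q+\theta(\tilde Q-Q_0)$ is near and compatible, and $Q_1\ge\theta\tilde Q$ entrywise. If $\|p_1-p\|_1\ge\alpha\ell/2$, we are done.

Otherwise $\|w-p_1\|_1\ge\alpha\ell/2$. Take the function from Lemma A.1(c), restrict it to good states, center it there, and halve it. Since $\|V_1\|_\infty\le C\ell$, the resulting mean-zero $h$ has $\|h\|_\infty\le1$ and $\langle h,V_1\rangle\ge c\ell$.

Lemma B.2 supplies $u_0\in W$ with $\|u_0\|_\infty\le1/2$ and $\|u_0\|_1\ge1/4$. Restrict it to good pairs. Its normalized moments against $\bar x_e$ change from zero to $O(S^{-c})$. Subtract its least-squares fit on $\bar x_e$ over good pairs, which is uniformly $o(1)$ by (7). The result $u$ is supported on good pairs and is orthogonal to $\mathbf 1$ and all $t_i$. It satisfies $\|u\|_\infty\le1$ and $\|u-u_0\|_1=o(1)$.

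Then $Q_2=Q_1+\frac{\theta\delta}2h\langle u,\cdot\rangle$ is a near compatible kernel. By (3), $\|\Pi_2u\|_1\ge1/4-C\theta-o(1)\ge1/8$. Lemma A.1(b) gives $\|p_2-p_1\|_1\ge c\ell$. □

### C.2 Above the threshold: proof of Theorem 5.2

**Correlations.** In a symmetric environment, $M$ is the symmetric random-walk matrix. The variances are constant: $\sigma_e^2=\sigma^2=1-1/A$ and $\tau_s=\tau$. With $G=((1+g^2)I-2gM)^{-1}$,

$$\Pi Q_0^*=Q_0^*-(B^*-gQ_0^*)G(M-gI),\qquad Q_0\Pi Q_0^*=(I-M^2)G .$$

The diagonal entries of the second matrix equal $A\tau^2$. Taking its trace shows that $r=\tau/\sigma$ is the number in (2). Proposition C.2 thus proves the lower bound.

Let $e$ be the move $s_0\to s_1$, and let $c_e(s)$ be the coordinatewise covariance of $x_e$ and $y_s$. Symmetry gives $c_e(s_1)=\tau^2$. Together with $Bt_i=gQ_0t_i$, it also gives $c_e(s_0)=g\tau^2$. For the other states, substitute $G(M-gI)=((1-g^2)G-I)/(2g)$ into the first identity:

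$$Ac_e=\tfrac12\mathbf 1_{s_1}+\tfrac1{2g}\mathbf 1_{s_0}+\tfrac{1-g^2}{2g}\varphi,\qquad\varphi=G(g\mathbf 1_{s_1}-\mathbf 1_{s_0}).$$

At a positive maximum of $\varphi$ we have $G^{-1}\varphi\ge(1-g)^2\varphi>0$, so such a maximum can occur only at $s_1$. Hence $Ac_e(s)\le\max\{A\tau^2-1/2,0\}$ for $s\notin\{s_0,s_1\}$.

The correlation of $x_e$ with $y_s$ is therefore $r$ at $s=n(e)$ and at most $r-c$ elsewhere. By Cauchy–Schwarz, $\sum_sc_e(s)^2\le|\Pi\mathbf 1_e|^2\le1$.

**Most pairs single out their successor.** Take $m=\lceil(1+\epsilon)m_*\rceil$, a small constant $\delta$, and a fixed $e$. At most $C\delta^{-2}$ states have correlation exceeding $\delta$ in absolute value. For these, the cosine between $x_e$ and $y_s$ is within $\delta$ of the correlation, except with probability $S^{-c}$.

For any other state, condition on $\hat x_e$ with $|\hat x_e|\le2\sqrt m$. Up to scale, $y_s$ is a standard Gaussian shifted by at most $3\delta\sqrt m$. Without the shift, the cosine exceeds $b\in(0,1)$ with probability at most $(1-b^2)^{(m-1)/2}$, by the spherical-cap bound. Hölder's inequality with exponent $1/\delta$ accounts for the shift:

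$$\Pr\{\cos(x_e,y_s)>r-2\delta\mid\hat x_e\}\le\big(1-(r-2\delta)^2\big)^{(1-\delta)(m-1)/2}\exp(5\delta m)\le S^{-1-\epsilon/2}.$$

The last step holds for small $\delta$ and large $S$.

Put $\theta_s=y_s/|y_s|$. Apply a union bound over $s$, and then Markov's inequality over $e$. With high probability, all but an $S^{-c}$ fraction of pairs satisfy

$$x_e\cdot(\theta_{n(e)}-\theta_s)\ge c\sqrt m\qquad\text{for all }s\ne n(e),$$

and all pairs satisfy $|x_e|\le C\sqrt m$.

**Every compatible kernel follows these successors.** Compatibility implies $\sum_eP'(s\mid e)x_e=A(1-\kappa)y_s$. Therefore

$$\frac1E\sum_{e,s}P'(s\mid e)\,x_e\cdot(\theta_{n(e)}-\theta_s)=\frac\kappa S\sum_s|y_s|\le C\kappa\sqrt m .$$

The exceptional pairs contribute at least $-CS^{-c}\sqrt m$ to the left side. It follows that

$$\frac1E\sum_e\big(1-P'(n(e)\mid e)\big)\le C(\kappa+S^{-c}).$$

Lemma A.2 gives the upper bound, and monotonicity extends it to larger $m$. □

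## D REMAINING PROOFS

**Proof of Theorem 5.1.** The first regime follows from (1) and Proposition C.2 with $\epsilon=1/2$. In the second, the sources localize the dynamics by Lemma B.1, and $W$ is a uniformly random $(D-m)$-dimensional subspace of $T$. Apply Theorem 5.3 and Lemma B.2, with a union bound over $m$. For $m\ge D$, the directions span $T$ almost surely, so all compatible kernels have the same feasible set. None of these events depends on the score. □

**Proof of Corollary 5.4.** The lower bound follows from Theorem 5.3 and the first claim of Lemma B.2.

For the upper bound, fix $m_0=\lceil C\log S\rceil$ localizing directions, and put $k=D-m$. Choose $j=\lceil(k+m_0)/(A-1)\rceil\le S$ states. Let $W_0$ consist of the $u\in T$ that are constant across actions at every other state. Then $\dim W_0\ge j(A-1)\ge k+m_0$.

For $u\in T$, the identity $Bu=\gamma Qu$ gives $\|Bu\|_1\le\gamma\|u\|_1$. Thus, for $u\in W_0$,

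$$(1-\gamma)\|u\|_1\le\|u-B^*Bu\|_1\le\frac{2j}S\|u\|_\infty .$$

Choose a $k$-dimensional $W\subset W_0$ orthogonal to the fixed directions, and extend those directions to a basis of $T\cap W^\perp$. These $m$ sources localize the dynamics. Since $k\ge\log S$, they have $\omega(W)\le Ck/E$, and Theorem 5.3 applies. □

**Proof of Corollary 5.5.** As in Anonymous (2027, Corollary 5.3), the joint tilt is $\rho^+$, which is feasible under every compatible kernel. The conditional tilt has density $w=A\pi^+$.

Put $h=\mathbf 1-Sd^+$, so that $\|h\|_1=\sum_s|d^+(s)-d^-(s)|$. The density of $\rho^+$ is $w-wB^*h$. Since it is feasible and $Bw=\mathbf 1$,

$$L(w-p)=L(w-\mathbf 1)=h-\gamma Q(wB^*h),\qquad\|wB^*h\|_1=\|h\|_1. \tag{9}$$

Hence $\|w-p\|_1\ge(1-\gamma)\alpha\ell/2$, and the conditional score is active. The random sources localize the dynamics. The space $W$ is uniformly random of dimension $D-1-m$ inside $T\cap(E\rho^+-\mathbf 1)^\perp$. Theorem 5.3 and Lemma B.2 complete the proof. □
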